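# Pairs Help, Triples Do Not: Worst-Case Cost of Randomized Router Comparison in Large Worker Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Two frozen stochastic routers with values in $[0,1]$ can be compared to tolerance $\epsilon$ by running each of them $O(\epsilon^{-2})$ times. We ask when the $d$-additive coalition model of COVER permits a cheaper comparison in the worst case. We assume that every team is legal, executions are noise-free, the policies are known, $\epsilon$ is small, and there are $n\ge\epsilon^{-2}$ workers. The evaluator may be randomized and adaptive, and must succeed with probability $2/3$.

The number of executions required is $\Theta(\log(1/\epsilon))$ for $d=1$. It lies between $\Omega(\epsilon^{-1})$ and $O(\epsilon^{-1}\log^2 n)$ for $d=2$. It is $\Theta(\epsilon^{-2})$ for every $d\ge3$. Thus pairwise structure gives an almost quadratic saving when $n$ is polynomial in $1/\epsilon$, while an exactly correct third-order model saves at most a constant factor in the worst case.

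The pairwise saving does not require trusting the model. Using $\epsilon^{-1}\operatorname{polylog}n$ executions, a safeguarded evaluator rarely reports a wrong contrast on any bounded table and rarely falls back on a pairwise one. This cost is optimal up to the polylogarithmic factor.

## 1 The problem: when does structure beat running the routers?

Suppose two routers each choose a random team from the same $n$ workers, and the downstream stack is fixed. Executing a team $S\subseteq[n]$ on the task reveals a value $V(S)\in[0,1]$. The policies $\pi$ and $\rho$ are known distributions on teams, and we want their contrast

$$\Delta=\mathbb E_{S\sim\pi}V(S)-\mathbb E_{S\sim\rho}V(S). \tag{1}$$

The table $V$ is *$d$-additive* if

$$V(S)=\sum_{T\subseteq S,\ |T|\le d}\theta_T . \tag{2}$$

Equivalently, $V$ is a polynomial of degree at most $d$ in the membership variables, whether these are coded as $0/1$ or as $\pm1$.

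COVER (Anonymous, 2027) uses such models to reduce the number of executions. It shows that $\sum_{j\le d}\binom nj$ executions identify a $d$-additive table, and that particular contrasts can need far fewer. Its experiments compare against a deterministic assumption-free design at a declared tolerance $\epsilon$. They also find that a strong safeguard against a wrong model can cost more than that design.

Once a small failure probability is allowed, there is another competitor. We can sample $O(\epsilon^{-2})$ teams from each policy and average their values. This needs no model, and its cost does not depend on $n$. We ask:

> For which interaction orders can any structured evaluator beat sampling?

This paper gives three results. First, pairwise structure reduces the cost to about $1/\epsilon$ for every pair of policies. Second, for some policies third-order structure gives no asymptotic reduction, whatever evaluator is used. Third, the pairwise saving survives the cost of checking the model.

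## 2 Related work and novelty boundary

Estimating the mean of a quadratic function is a trace-estimation problem. The estimator of Hutchinson (1989) averages random quadratic forms and converges at the sampling rate. Wimmer et al. (2014) prove that $\Omega(\epsilon^{-2})$ quadratic-form queries are necessary for relative error $\epsilon$ on positive semidefinite matrices. Hutch++ reaches $O(1/\epsilon)$ by treating a leading subspace exactly (Meyer et al., 2021), but each of its queries returns a whole matrix–vector product.

We reuse that division into an exact part and a sampled remainder. Our addition is that, for a quadratic bounded on the cube, a suitable subspace can be found with $O(\log^2n)$ scalar executions per direction. The pivot rule resembles adaptive column sampling (Deshpande & Vempala, 2006). It uses a simple form of $\ell_1$ sampling (Monemizadeh & Woodruff, 2010).

Bounded low-degree functions can be learned under the uniform distribution from a number of samples logarithmic in $n$ (Eskenazis & Ivanisvili, 2022). Van Doornmalen et al. (2026) give tight bounds for learning them in the supremum norm from noisy values. These works recover a function. We estimate one mean under an arbitrary known distribution.

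Our lower bounds use the classical reduction from randomized to average-case error (Novak, 1988). The third-order proof borrows three further ideas: the rigidity of random matrices (Valiant, 1977), the integration by parts behind the van Trees inequality (Gill & Levit, 1995), and leave-one-out counting of support vectors (Vapnik, 1998).

The safeguard uses the local tester of Bafna et al. (2020) and the local corrector of Amireddy et al. (2025) as black boxes. Comparing a function with its self-correction on samples from the target distribution is due to Halevy & Kushilevitz (2007). We add a tail check, because the corrected polynomial need not be bounded.

The first-order bounds and the $\Omega(1/\epsilon)$ lower bounds follow from standard arguments. To our knowledge, the second-order upper bound, the third-order lower bound, and the safeguarded upper bound are new.

## 3 The randomized evaluation contract

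An evaluator knows $\pi$, $\rho$ and $\epsilon$. It may execute any team, including one that neither policy selects, and it observes the exact value. It may use private randomness and earlier outcomes to choose the next team. Only executions are charged.

The evaluator is *$\epsilon$-accurate* on a class of tables if, for every table in the class, its output is within $\epsilon$ of $\Delta$ with probability at least $2/3$. Let $\kappa_d(n,\epsilon)$ be the least $m$ such that every policy pair has an evaluator that makes at most $m$ executions and is $\epsilon$-accurate on all $d$-additive tables with values in $[0,1]$.

A two-worker example shows how structure can help. Suppose a policy includes $A$ with probability $3/4$ and $B$ with probability $1/4$. For a first-order table, its value is

$$\tfrac12V(\{A\})+\tfrac14V(\{A,B\})+\tfrac14V(\emptyset),$$

however the two inclusions are correlated. The executed teams are read off from the binary digits of the inclusion probabilities. In general, each extra execution halves the error. The main theorem describes what remains of this gain at higher orders.

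**Theorem 1 (Interaction-order law for randomized evaluation).** There are absolute constants $c,C,\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$,

$$
\boxed{\begin{aligned}
c\log(1/\epsilon)&\le\kappa_1(n,\epsilon)\le C\log(1/\epsilon),\\
c\,\epsilon^{-1}&\le\kappa_2(n,\epsilon)\le C\epsilon^{-1}\log^2n,\\
c\,\epsilon^{-2}&\le\kappa_d(n,\epsilon)\le C\epsilon^{-2}\qquad(3\le d\le n).
\end{aligned}} \tag{3}
$$

Every table is $n$-additive. The last line therefore says that order three already has the worst-case cost of making no structural assumption. Appendix A contains all proofs.

### 3.1 Estimating a pairwise contrast without learning the pairs

A 2-additive table has the form $V(S)=V(\emptyset)+\mathbf 1_S^\top A\mathbf 1_S$, where $A_{ii}=\theta_{\{i\}}$ and $A_{ij}=\theta_{\{i,j\}}/2$ for $i\ne j$. Four executions reveal a bilinear value:

$$2\,\mathbf 1_S^\top A\mathbf 1_T=V(S\cup T)+V(S\cap T)-V(S\setminus T)-V(T\setminus S). \tag{4}$$

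Binary expansion then gives accurate values of $y^\top Ay'$ for real vectors $y,y'$.

Fix one policy $\mu$. Its matrix of pair-inclusion probabilities is positive semidefinite. Hence there are known vectors $u_1,\dots,u_n\in\mathbb R^n$ with $\langle u_i,u_j\rangle=\Pr_{S\sim\mu}[i,j\in S]$ and $\|u_i\|_2\le1$. Then

$$\mathbb E_\mu V=V(\emptyset)+\operatorname{tr}B,\qquad B=\sum_{i,j}A_{ij}u_iu_j^\top . \tag{5}$$

We can evaluate $w^\top Bw$ for any $w$, because it equals $y^\top Ay$ with $y_i=\langle u_i,w\rangle$.

To find the important directions of $B$, we use Grothendieck's theorem in Pietsch's domination form (Diestel et al., 1995). For any vectors $v_1,\dots,v_n$ in the Euclidean unit ball, there is a random $\xi\in\{\pm1\}^n$ such that

$$\Big\|\sum_ia_iv_i\Big\|_2\le 2\,\mathbb E|\langle a,\xi\rangle|\qquad\text{for all }a\in\mathbb R^n. \tag{6}$$

Here $2$ is an upper bound on the real Grothendieck constant. The law of $\xi$ depends only on the $v_i$, so drawing it costs no executions.

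> **Algorithm 1: Pairwise evaluation of one policy, with parameter $r$**
>
> 1. Set $Q=I$.
> 2. For $t=1,\dots,r$:
>    - Draw $\xi$ satisfying Equation 6 for the vectors $v_i=Qu_i$.
>    - Apply the coordinate sampler of Lemma 2 to $A\xi/4$, obtaining a worker $j$.
>    - Set $w_t=v_j/\|v_j\|_2$, or $w_t=0$ if $v_j=0$. Replace $Q$ by $Q-w_tw_t^\top$.
> 3. Evaluate $r$ independent copies of $Z=\zeta^\top QBQ\zeta$, with $\zeta$ uniform on $\{\pm1\}^n$. Let $\bar Z$ be their mean.
> 4. Return $V(\emptyset)+\sum_tw_t^\top Bw_t+\bar Z$.

**Theorem 2 (Pairwise evaluation).** Let $n\ge2$ and $0<\epsilon\le1/2$. For every policy pair, running Algorithm 1 on each policy with a suitable $r=\Theta(1/\epsilon)$ gives an evaluator that is $\epsilon$-accurate on all 2-additive tables with values in $[0,1]$. It makes $O(\epsilon^{-1}\log^2(n/\epsilon))$ executions.

The gain has two sources. The $r$ pivots reduce the expected variance of $Z$ to $O(1/r)$, and averaging reduces it by another factor of $r$. The error is therefore of order $1/r$. The algorithm needs only the pair-inclusion probabilities of the policies.

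### 3.2 Third-order structure and the assumption-free endpoint

Let $K$ be a power of two, and code a team of $2K$ workers as $(z,x)\in\{\pm1\}^K\times\{\pm1\}^K$. Let $h_1,\dots,h_K$ be the rows of a Hadamard matrix, and put

$$\alpha_s(z)=\langle z,h_s\rangle^2/K^2 .$$

These weights are nonnegative and sum to one. The choice $z=h_s$ puts all the weight on $s$. For hidden indices $J\in[K]^K$ and hidden effects $g\in[-1,1]^K$, define

$$V_{J,g}(z,x)=\frac12+\frac12\sum_{s=1}^K\alpha_s(z)\,g_s\,x_{J_s}. \tag{7}$$

This table is 3-additive and takes values in $[0,1]$. The first half of the team selects a mixture of $K$ contexts. In context $s$, one unknown worker $J_s$ from the second half determines the value.

Given a sign matrix $X$ with rows $X_s$, let $\pi$ be uniform on the teams $(h_s,X_s)$ and let $\rho$ be uniform on the teams $(h_s,-X_s)$. Then

$$\Delta=\frac1K\sum_sg_sX_{s,J_s}. \tag{8}$$

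**Theorem 3 (Third-order lower bound).** There are absolute constants $\beta,\gamma>0$ with the following property. For every sufficiently large power of two $K$, there is $X\in\{\pm1\}^{K\times K}$ such that every evaluator for these policies that is $(\gamma/\sqrt K)$-accurate on the tables in Equation 7 needs at least $\beta K$ executions.

The two policies use only $2K$ teams. Executing all of them gives the contrast exactly, with no model. Here a correct third-order model, adaptivity, randomization, and tolerance $\gamma/\sqrt K$ together save only a constant factor.

The proof shows that the continuous effects $g_s$ mask one another. After $\beta K$ exact answers, a typical $J_s$ is still almost independent of the transcript. To estimate Equation 8, the evaluator would then have to reproduce most signs of $X$ by linear combinations of its queries. For a random $X$, too few queries are available to do this.

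### 3.3 A safeguard that keeps the pairwise saving

Theorem 2 trusts the model. A *safeguarded* evaluator may instead report that it is falling back. We call it *sound* if, for every table with values in $[0,1]$, it reports a number farther than $\epsilon$ from $\Delta$ with probability at most $1/10$. We call it *complete* on a class if it falls back with probability at most $1/10$ on each table in that class.

**Theorem 4 (Cost of a safeguard).** Let $0<\epsilon\le1/10$ and $n\ge\log_2(1/\epsilon)$.

1. Every policy pair has a sound evaluator that is complete on the 2-additive tables with values in $[0,1]$ and makes $\epsilon^{-1}\operatorname{polylog}(n/\epsilon)$ executions.
2. For some policy pair, every sound evaluator that is complete on the zero table needs at least $1/(12\epsilon)$ executions.

COVER observes that a finite set of checks cannot certify the bias left by unbounded, unchecked residuals. Theorem 4 gives a probabilistic guarantee from random checks. Discrepancies of bounded size matter only if their policy mass is at least of order $\epsilon$, and about $1/\epsilon$ samples detect that much mass. Larger discrepancies can be rarer. We detect them in batches, using Equation 4.

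**Table 1:** Worst-case executions for small $\epsilon$ and $n\ge\epsilon^{-2}$. The notation $\widetilde\Theta$ hides powers of $\log n$. The last entry follows from Theorem 1, since a sound and complete evaluator is accurate on its class.

| Order | Exact table recovery | Contrast, model trusted | Contrast, safeguarded |
|---|---|---|---|
| $1$ | $n+1$ | $\Theta(\log(1/\epsilon))$ | $\widetilde\Theta(\epsilon^{-1})$ |
| $2$ | $\Theta(n^2)$ | $\widetilde\Theta(\epsilon^{-1})$ | $\widetilde\Theta(\epsilon^{-1})$ |
| $d\ge3$ | $\sum_{j\le d}\binom nj$ | $\Theta(\epsilon^{-2})$ | $\Theta(\epsilon^{-2})$ |

## 4 Scope and conclusion

For large worker pools, the worst-case value of a low-order coalition model ends at order two. When $n$ is polynomial in $1/\epsilon$, pairwise structure gives an almost quadratic saving over sampling, even after paying to check the model. Third-order structure gives at most a constant-factor saving. Particular policy pairs, such as those in COVER's controlled study, can still be much cheaper.

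Our upper bounds assume that all teams are legal and that executions are exact. The lower bounds also hold on a balanced fixed-cardinality layer: give each worker an inert twin who joins exactly when that worker does not. The safeguard is sound for every bounded table, but it is guaranteed to avoid falling back only on exactly pairwise tables.

The results count executions and make no claim about running time. The constants are not tuned for pools of a dozen workers. A factor of $\log^2n$ remains between the two bounds at order two, and we have not determined the complexity for all $n<\epsilon^{-2}$.

## A Formal details

Throughout, $C$ denotes an absolute constant that may change between occurrences. An unmarked vector norm is Euclidean.

### A.1 Bilinear access and coordinate sampling

Equation 4 follows by expanding both sides over the disjoint sets $S\cap T$, $S\setminus T$ and $T\setminus S$. It holds for every real-valued 2-additive function.

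**Lemma 1 (Bilinear access).** Let $n\ge2$ and $0<\epsilon\le1/2$. Let $P$ be a real-valued 2-additive function with matrix $A$.

1. If $P$ takes values in $[0,1]$, then $|A_{ij}|\le1$ and $|y^\top Ay'|\le4\|y\|_\infty\|y'\|_\infty$. In particular, $\|Ay\|_1\le4\|y\|_\infty$.
2. Suppose $\sum_{i,j}|A_{ij}|\le3n^2$ and $\|y\|_\infty,\|y'\|_\infty\le3n^2$. For any fixed $k$, the number $y^\top Ay'$ can be computed to within $(\epsilon/n)^k$ from $O(\log^2(n/\epsilon))$ values of $P$. For integer vectors the computation is exact.

*Proof.* In part 1, Equation 4 gives $|\mathbf 1_S^\top A\mathbf 1_T|\le1$. A sign vector is a difference of two indicator vectors, so the form is at most $4$ in absolute value on sign vectors. Bilinearity extends this to $[-1,1]^n$.

In part 2, truncate every coordinate toward zero after $b$ binary places. This changes the form by at most $18n^42^{-b}$. Each truncated vector is a linear combination of $O(b+\log n)$ indicator vectors. Expand the form, apply Equation 4 to each term, and take $b=O(\log(n/\epsilon))$. □

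**Lemma 2 (Coordinate sampler).** There is a randomized procedure that reads $O(\log^2n)$ sums $z(T)=\sum_{i\in T}z_i$ of an unknown $z\in\mathbb R^n$ and returns an index. If $\|z\|_1\le1$, it returns each $j$ with probability at least $|z_j|/144$.

*Proof.* For $\ell=1,\dots,\lceil\log_2(8n)\rceil$, form $T_\ell$ by including each index independently with probability $2^{-\ell}$. For each bit position, split $T_\ell$ according to that bit of the index. Choose the bit value whose part has the larger absolute sum. The chosen bits spell a candidate $j_\ell$.

Put $j_\ell$ on a list if $j_\ell\in T_\ell$ and $|z_{j_\ell}|\ge2^{-\ell}$. Add one uniformly random index to the list, and return a uniformly random entry of the list.

Call a pair $(i,\ell)$ eligible if $i\in T_\ell$ and $|z_i|\ge2^{-\ell}$. The expected number of eligible pairs is at most $2\|z\|_1\le2$.

Suppose $|z_j|\ge1/n$. Choose $\ell$ with $|z_j|/8<2^{-\ell}\le|z_j|/4$, and condition on $j\in T_\ell$. By Markov's inequality, each of the following has probability at least $3/4$:

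- $\sum_{i\in T_\ell\setminus\{j\}}|z_i|<|z_j|$;
- at most seven pairs other than $(j,\ell)$ are eligible.

The first event implies $j_\ell=j$. The second implies that the list has at most nine entries. So $j$ is returned with probability at least $\frac{|z_j|}8\cdot\frac12\cdot\frac19$.

If $|z_j|<1/n$, the uniformly random index gives probability at least $\frac1n\cdot\frac34\cdot\frac18\ge|z_j|/144$. □

### A.2 The pairwise upper bound

**Lemma 3 (Deflation).** If $V$ is 2-additive with values in $[0,1]$, the projection $Q$ obtained after $r$ pivots satisfies $\mathbb E\|QBQ\|_F^2\le C/r$.

*Proof.* For the current projection $Q$, write

$$v_i=Qu_i,\qquad a_i=\sum_jA_{ij}v_j,\qquad \Psi(Q)=\sum_i\|a_i\| .$$

Then $QBQ=\sum_iv_ia_i^\top$. Equation 6, applied to row $i$ of $A$, gives $\|a_i\|\le2\,\mathbb E|(A\xi)_i|$. By Lemma 1, $\Psi(Q)\le8$. By Lemma 2, the next pivot is $j$ with probability at least

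$$\frac{\mathbb E|(A\xi)_j|}{4\cdot144}\ge\frac{\|a_j\|}{1152}.$$

Pivoting on $j$ removes from each $a_i$ its component along $w=v_j/\|v_j\|$. Since $\|v_j\|\le1$, the norm of a nonzero $a_i$ falls by at least

$$\frac{\langle a_i,w\rangle^2}{2\|a_i\|}\ge\frac{\langle a_i,v_j\rangle^2}{2\|a_i\|}.$$

The right side is also a valid lower bound when $v_j=0$. Summing over indices with $a_i,a_j\ne0$, the expected decrease of $\Psi$ is at least $1/2304$ times

$$\sum_{i,j}\frac{\|a_j\|}{\|a_i\|}\langle a_i,v_j\rangle^2\ \ge\ \sum_{i,j}\langle a_i,v_j\rangle\langle a_j,v_i\rangle=\operatorname{tr}\big((QBQ)^2\big)=\|QBQ\|_F^2. \tag{9}$$

The inequality is the arithmetic–geometric mean inequality applied to the terms $(i,j)$ and $(j,i)$. The last equality uses the symmetry of $B$.

The potential is nonnegative and starts at no more than $8$. Hence the expectations of $\|QBQ\|_F^2$ over the $r$ rounds sum to at most $8\cdot2304$. The ranges of the projections are nested, so $\|QBQ\|_F$ never increases. The claim follows. □

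**Proof of Theorem 2.** The nonzero $w_t$ are orthonormal, and $Q=I-\sum_tw_tw_t^\top$. Given the pivots,

$$\operatorname{tr}B=\sum_tw_t^\top Bw_t+\mathbb EZ,\qquad \operatorname{Var}Z\le2\|QBQ\|_F^2. \tag{10}$$

With exact arithmetic, Algorithm 1 is therefore unbiased. By Lemma 3, its mean squared error is at most $C/r^2$. Take $r$ to be a sufficiently large multiple of $1/\epsilon$. By Chebyshev's inequality, the error is at most $\epsilon/4$ with probability at least $5/6$.

Each sum read by the sampler has the form $\mathbf 1_T^\top A\xi/4$ and costs eight executions. Each of the $2r$ quadratic forms equals $y^\top Ay$ for some $y$ with $\|y\|_\infty\le\sqrt n$. Lemma 1 evaluates them with total rounding error below $\epsilon/1000$, at $O(\log^2(n/\epsilon))$ executions each. A union bound over the two policies completes the proof. □

### A.3 Adaptive transcripts and the low-order bounds

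In each lower bound we draw the table at random and fix the evaluator's private randomness. We may then assume that the evaluator is deterministic, makes exactly $m$ executions, and is defined on all real answers.

**Conditioning on a transcript.** Suppose the table is a known affine function of a random vector $g$ that has a density. After a known shift and scaling, the answers to a fixed query sequence $q$ are $W_qg$ for a matrix $W_q$.

Let $D_q\subseteq\mathbb R^m$ be the set of answer sequences on which the evaluator asks $q$. These finitely many sets partition $\mathbb R^m$. Induction on the rounds shows that, for every $g$,

$$\text{the evaluator asks }q\iff W_qg\in D_q. \tag{11}$$

The event on the right depends only on $W_qg$. By Fubini's theorem, the conditional law of $g$ given the transcript is therefore the prior density, restricted to the affine subspace consistent with the answers and normalized. The same holds for every initial segment of the transcript.

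**Proposition 1 (Low-order bounds).** For sufficiently small $\epsilon$ and $n\ge\epsilon^{-2}$, we have $\kappa_1(n,\epsilon)=\Theta(\log(1/\epsilon))$ and $\kappa_2(n,\epsilon)=\Omega(1/\epsilon)$.

*Proof.* For the first-order upper bound, write the inclusion probabilities of $\mu$ in binary as $\sum_{a\ge1}2^{-a}\mathbf 1_{S_a}$. Then $\mathbb E_\mu V=\sum_a2^{-a}V(S_a)$. Keeping $b$ terms leaves error at most $2^{-b}$.

For the lower bounds, only $K$ workers matter, and we code them by $z\in\{\pm1\}^K$. Let $\rho$ select a fixed team, whose value we reveal for free. Suppose that at most $K/2$ teams are observed in total. We use Gaussian tables that lie in $[0,1]$ with probability at least $0.99$. It suffices to show that $\Delta$ is conditionally Gaussian with standard deviation at least $2\epsilon$. The success probability is then below $1/2$, whereas accuracy would make it at least $0.99\cdot\frac23$.

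*Order two.* Let $G$ be a $K\times K$ standard Gaussian matrix. Put $V(z)=\frac12+z^\top Gz/(6K^{3/2})$, and let $\pi$ be uniform. The table lies in $[0,1]$ whenever $\|G\|_{\rm op}\le3\sqrt K$, which has probability at least $0.99$ for large $K$.

We have $\mathbb E_\pi V=\frac12+\operatorname{tr}G/(6K^{3/2})$. The conditional variance of $\operatorname{tr}G$ is the squared Frobenius distance from $I$ to the span of the observed matrices $zz^\top$. Every matrix in that span has rank at most $K/2$, so this variance is at least $K/2$. The standard deviation of $\Delta$ is thus at least $1/(9K)$. Take $K=\lfloor1/(18\epsilon)\rfloor$.

*Order one.* Let $K$ be even. A uniform point of the unit ball in $\mathbb R^K$ lies within distance $a$ of a fixed $K/2$-dimensional subspace with probability at most $(2a)^{K/2}$. This holds because the product of two unit balls in $\mathbb R^{K/2}$ lies in a ball of radius $\sqrt2$.

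There are at most $2^{K^2/2}$ choices of $K/2$ sign vectors. Hence some point $v$ of the unit ball has distance at least $2^{-K-2}$ from every span of at most $K/2$ sign vectors.

Let $\pi$ be the product distribution with mean $v$. Put $V(z)=\frac12+\langle G,z\rangle/(200K)$ for a standard Gaussian vector $G$. By Markov's inequality for $\|G\|_1$, the table lies in $[0,1]$ with probability at least $0.99$. The conditional standard deviation of $\Delta$ is at least $2^{-K-2}/(200K)$. This is at least $2\epsilon$ for a suitable $K=\Theta(\log(1/\epsilon))$. □

### A.4 The third-order lower bound

Set $m=\lfloor\beta_0K\rfloor$, where $\beta_0>0$ is a sufficiently small absolute constant and $K$ is large.

**Lemma 4 (A rigid policy pair).** There is $X\in\{\pm1\}^{K\times K}$ with the following property. If all rows of a real $K\times K$ matrix $R$ lie in the span of some $m$ sign vectors, then $X_{si}R_{si}\le0$ for at least $K^2/4$ entries.

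*Proof.* There are at most $2^{mK}$ choices of the sign vectors. As $v$ ranges over their span, the sets $\{i:v_i>0\}$ form a class of VC dimension at most $m$. By Sauer's lemma, there are at most $(eK/m)^m$ such sets. With the convention $\operatorname{sgn}0=-1$, at most $(2eK/m)^{mK}$ matrices $\operatorname{sgn}R$ can therefore occur.

By Hoeffding's inequality, a uniformly random $X$ differs from a fixed sign matrix in fewer than $K^2/4$ entries with probability at most $e^{-K^2/8}$. For small $\beta_0$, the union bound is below one. Finally, $X_{si}\ne\operatorname{sgn}R_{si}$ implies $X_{si}R_{si}\le0$. □

**The prior.** Fix this $X$. In Equation 7, draw $J$ uniformly. Independently, draw the $g_s$ i.i.d. with density $p(t)\propto(1-t^2)_+^4$. Put

$$F(g)=\prod_sp(g_s),\qquad \psi=-\log p\ \text{ on }(-1,1),\qquad \sigma_s=\psi'(g_s).$$

The function $F$ is three times continuously differentiable and has compact support. Moreover,

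$$\psi'(t)=\frac{8t}{1-t^2},\qquad \psi''(t)=\frac{8(1+t^2)}{(1-t^2)^2}>0,$$

and both functions have finite second moments under $p$.

Fix a deterministic evaluator with queries $(z^t,x^t)$ for $t\le m$, and let $y_t=2V(z^t,x^t)-1$. Then

$$y=Wg,\qquad W_{ts}=\alpha_s(z^t)\,x^t_{J_s},\qquad \Delta=\langle\tau,g\rangle/K,\qquad \tau_s=X_{s,J_s}.$$

The matrix $W$ is determined by $(y,J)$. Let $\Pi$ be the orthogonal projection onto its row space, and put $\ell_s=\Pi_{ss}$. Thus $0\le\ell_s\le1$ and $\sum_s\ell_s\le m$.

For a vector $b$, the derivative $\partial_b^2F=\big(\langle b,\sigma\rangle^2-\sum_sb_s^2\psi''(g_s)\big)F$ integrates to zero over every affine subspace parallel to $b$. Suppose that $b$ is determined by $(y_1,\dots,y_t,J)$ and is orthogonal to the first $t$ rows of $W$. The conditioning rule of Section A.3, applied for fixed $J$, gives

$$\mathbb E\big[\langle b,\sigma\rangle^2\mid y_1,\dots,y_t,J\big]=\mathbb E\Big[\sum_sb_s^2\psi''(g_s)\ \Big|\ y_1,\dots,y_t,J\Big]. \tag{12}$$

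Apply Gram–Schmidt to the rows of $W$, using the zero vector for a dependent row. The $t$-th resulting vector is determined by $J$ and the first $t-1$ answers. It is orthogonal to the earlier rows, so Equation 12 applies to it. Summing over $t$ and using Cauchy–Schwarz with $\sum_s\ell_s^2\le m$, we obtain

$$\mathbb E\|\Pi\sigma\|^2=\mathbb E\sum_s\ell_s\psi''(g_s)\le C\sqrt{mK}. \tag{13}$$

**Lemma 5 (A typical hidden worker stays hidden).** Let $J^{(s)}$ be $J$ with its $s$-th coordinate replaced by an independent uniform index. Then

$$\frac1K\sum_s d_{\rm TV}\big((y,J),(y,J^{(s)})\big)\le C(m/K)^{1/4}.$$

*Proof.* Let $y^{(s)}$ be the transcript obtained when $g_s$ is replaced by $0$. It does not depend on $J_s$, so $(y^{(s)},J)$ and $(y^{(s)},J^{(s)})$ have the same law. Resampling $J_s$ cannot increase total variation. The $s$-th distance in the lemma is therefore at most twice the distance between $(y,J)$ and $(y^{(s)},J)$. We bound the latter.

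Fix $J$ and a query sequence $q$. This fixes $W$ and $\Pi$. Suppose that $\ell_s\le1/2$, and put $b=(I-\Pi)e_s/(1-\ell_s)$. Then $Wb=0$, $b_s=1$, and

$$\Big|\sum_{u\ne s}b_u\sigma_u\Big|=\frac{|(\Pi\sigma)_s-\ell_s\sigma_s|}{1-\ell_s}\le\Gamma_s:=2|(\Pi\sigma)_s|+2\ell_s|\sigma_s|.$$

Define

$$H(t)=\int_{-\infty}^tp(u)\,du-\mathbf 1\{t>0\}.$$

This function vanishes outside $[-1,1]$, has derivative $p$ away from $0$, and jumps by $-1$ at $0$. Since $p$ is even and increasing on $[-1,0]$, we also have $|H|\le p$.

Write $g=g^0+tb$ with $g^0_s=0$. This change of variables has Jacobian one, and $Wg=Wg^0$. Let $F_{-s}(g)=\prod_{u\ne s}p(g_u)$. Integrate the $t$-derivative of $H(t)F_{-s}(g^0+tb)$ on each side of $0$. The result is

$$\int F(g^0+tb)\,dt-F_{-s}(g^0)=\int H(t)\,F_{-s}(g^0+tb)\sum_{u\ne s}b_u\sigma_u\,dt\le\int\Gamma_s\,F(g^0+tb)\,dt,$$

where $\sigma$ and $\Gamma_s$ are evaluated at $g^0+tb$.

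Let $E$ be a Borel set of transcripts, which may depend on $J$. Multiply the inequality by $\mathbf 1\{Wg^0\in E\cap D_q\}$ and integrate over $g^0$. By Equation 11,

$$\Pr[y\in E\cap D_q\mid J]-\Pr[y^{(s)}\in E\cap D_q\mid J]\le\mathbb E\big[\Gamma_s\mathbf 1\{y\in D_q\}\mid J\big].$$

Sum over the sequences $q$ with $\ell_s\le1/2$, and average over $J$. The remaining sequences contribute at most $\Pr[\ell_s>1/2]\le2\,\mathbb E\ell_s$. Hence

$$d_{\rm TV}\big((y,J),(y^{(s)},J)\big)\le\mathbb E[2\ell_s+\Gamma_s].$$

Finally, $\sum_s(2\ell_s+\Gamma_s)\le2m+2\sqrt K\,\|\Pi\sigma\|+2\sqrt m\,\|\sigma\|$. Take expectations, use Equation 13 and $\mathbb E\|\sigma\|^2\le CK$, and divide by $K$. □

Lemma 5 controls one hidden index at a time. The next lemma turns this into a statement about all indices together.

Given $c_1,\dots,c_K\in\mathbb R^m$, call $G\subseteq[K]$ *feasible* if some $\lambda$ satisfies $\langle\lambda,c_s\rangle\ge1$ for all $s\in G$. Let $\lambda(G)$ be the solution of minimum norm.

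**Lemma 6 (Leave-one-out prediction).** Suppose the largest feasible set has size $(1-\delta)K$. Let $G_s$ be a uniformly random feasible subset of $[K]\setminus\{s\}$. Then

$$\frac1K\sum_s\Pr\big[\langle\lambda(G_s),c_s\rangle\le0\big]\le3\sqrt\delta+\frac{2m}K .$$

*Proof.* Let $G$ be uniform among all feasible sets, and put $a_s=\Pr[s\in G]$. Subsets of feasible sets are feasible. Hence $a_s\le1/2$, and the entropy of $G$ is at least $(1-\delta)K\ln2$.

By subadditivity of entropy and Pinsker's inequality, that entropy is at most $K\ln2-\frac12\sum_s(1-2a_s)^2$. Therefore

$$\frac1K\sum_s(1-2a_s)\le\sqrt{2\delta\ln2}. \tag{14}$$

Call $s\in G$ *essential* if $\lambda(G\setminus\{s\})\ne\lambda(G)$. The optimality conditions express $\lambda(G)$ as a nonnegative combination of vectors $c_s$ whose constraints are tight. By the conic Carathéodory theorem, at most $m$ of these vectors are needed. Deleting any other constraint preserves the optimality conditions. So $G$ has at most $m$ essential elements. If $a'_s$ is the probability that $s$ is an essential element of $G$, then $\sum_sa'_s\le m$.

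The map $G\mapsto G\setminus\{s\}$ is injective on the feasible sets that contain $s$ as a nonessential element. Each image $G'$ satisfies $\langle\lambda(G'),c_s\rangle\ge1$. Consequently,

$$\Pr\big[\langle\lambda(G_s),c_s\rangle\le0\big]\le1-\frac{a_s-a'_s}{1-a_s}\le2(1-2a_s)+2a'_s .$$

Average over $s$ and apply Equation 14. □

**Proof of Theorem 3.**

*Step 1: the observed rows miss many signs of the target.* Given $(y,J)$, let $c_s$ be $\tau_s$ times column $s$ of $W$. The transcript $y$ determines the queries, so $c_s$ is a function of $(y,J_s)$. Define $\delta=\delta(y,J)$ as in Lemma 6, and write

$$\operatorname{err}_s(y,J)=\Pr_{G_s}\big[\langle\lambda(G_s),c_s\rangle\le0\big].$$

For fixed $y$, the law of $\lambda(G_s)$ does not depend on $J_s$. Moreover,

$$\langle\lambda(G_s),c_s\rangle=X_{s,J_s}R_{s,J_s},\qquad\text{where }\ R_s=\sum_{t\le m}\lambda_t(G_s)\,\alpha_s(z^t)\,x^t .$$

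For every choice of $G_1,\dots,G_K$, all rows $R_s$ lie in the span of $x^1,\dots,x^m$. If $J_s$ is replaced by an independent uniform index, Lemma 4 therefore gives

$$\frac1K\sum_s\mathbb E\operatorname{err}_s(y,J^{(s)})\ge\frac14 .$$

Combining this with Lemmas 5 and 6 yields

$$3\,\mathbb E\sqrt\delta+2\beta_0\ge\tfrac14-C\beta_0^{1/4}.$$

For small $\beta_0$, it follows that $\mathbb E\sqrt\delta\ge1/15$. Since $\delta\le1$, we have $\delta\ge\delta_0:=1/900$ with probability at least $1/30$.

For any $v$ in the row space of $W$, the set $\{s:\tau_sv_s>0\}$ is feasible. Thus, when $\delta\ge\delta_0$,

$$\text{every }v\text{ in the row space of }W\text{ has }\tau_sv_s\le0\text{ for at least }\delta_0K\text{ indices }s. \tag{15}$$

*Step 2: an unobserved direction changes the contrast.* Let $\nu_s=\mathbb E[\psi''(g_s)\mid y,J]$. By Markov's inequality, there is an absolute constant $C_1$ such that $\sum_s\nu_s\le C_1K$ with probability at least $59/60$. With probability at least $1/60$, both this bound and Equation 15 hold. Fix such a pair $(y,J)$.

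The set $T=\{s:\nu_s\le2C_1/\delta_0\}$ omits at most $\delta_0K/2$ indices. Restrict $\tau$ and the rows of $W$ to $T$. Let $\theta$ be the component of the restricted $\tau$ orthogonal to the restricted rows, extended by zero outside $T$.

Then $W\theta=0$ and $\langle\tau,\theta\rangle=\|\theta\|^2$. Equation 15 gives $\|\theta\|^2\ge\delta_0K/2$, because $\tau_sv_s\le0$ implies $|\tau_s-v_s|\ge1$. Put $b=\theta/\|\theta\|^2$. Then $\langle\tau,b\rangle=1$, and Equation 12 gives

$$\mathbb E\big[\langle b,\sigma\rangle^2\mid y,J\big]=\sum_sb_s^2\nu_s\le\frac{C_2}K,\qquad C_2=\frac{4C_1}{\delta_0^2}.$$

*Step 3: the contrast is not concentrated.* Put $\epsilon=\gamma/\sqrt K$. The evaluator succeeds exactly when $\langle\tau,g\rangle$ lies in an interval $I$ of length $2\epsilon K$ that is determined by $y$.

Let $\varphi$ be the Lipschitz function with $\varphi'=\mathbf 1_I$ almost everywhere and $|\varphi|\le\epsilon K$. Integration by parts along $b$ gives

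$$\Pr\big[\langle\tau,g\rangle\in I\mid y,J\big]=\mathbb E\big[\varphi(\langle\tau,g\rangle)\langle b,\sigma\rangle\mid y,J\big]\le\epsilon K\sqrt{C_2/K}=\gamma\sqrt{C_2}.$$

Choose $\gamma\le1/2$ so that the right side is at most $1/2$. Every evaluator with $m$ executions then fails with probability at least $1/120$ under the prior.

Finally, there is an absolute constant $k$ such that the median of $k$ independent runs of an accurate evaluator fails with probability less than $1/120$ on every table in the class. An accurate evaluator must therefore use more than $\beta_0K/k$ executions. Take $\beta=\beta_0/k$. □

**Proof of Theorem 1.** Proposition 1 and Theorem 2 give the first two lines, since $\log(n/\epsilon)\le\frac32\log n$. Sampling gives the upper bound in the third line.

For its lower bound, apply Theorem 3 with the largest power of two $K\le\gamma^2/\epsilon^2$. Then $\epsilon\le\gamma/\sqrt K$ and $2K\le n$. Let the remaining workers have no effect. A 3-additive table is $d$-additive for every $d\ge3$. □

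### A.5 The safeguard

Two functions on teams are *close* if they differ on at most a $1/10$ fraction of all teams. We use the following results over the reals.

- **Testing** (Bafna et al., 2020, Theorem 3.1). There is a test with $O(1)$ queries that accepts each 2-additive function, and rejects each function close to no 2-additive function, with probability at least $3/4$ in both cases.
- **Correction** (Amireddy et al., 2025, Theorem 1.3.1). There is a procedure with $\operatorname{polylog}n$ queries to $V$ such that, if $V$ is close to a 2-additive function $P$, it returns $P(S)$ with probability at least $3/4$ for any given $S$.

**Proof of Theorem 4, part 1.** We estimate the value of one policy $\mu$ to within $\epsilon/2$, with soundness and completeness errors at most $1/20$. Running this procedure on both policies proves the claim. Set

$$\Lambda=C_3\log(n/\epsilon),\qquad \eta=\frac{\epsilon}{C_4\Lambda^2},\qquad N=\lceil40/\eta\rceil ,$$

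where first $C_4$ and then $C_3\ge1$ are chosen sufficiently large.

1. **Degree check.** Run the tester, amplified to error $1/100$. Fall back if it rejects. From now on, obtain values of the nearby function $P$ from the corrector. Use majority votes so that all these values are correct with probability at least $99/100$. Let $A$ be the matrix of $P$.
2. **Agreement check.** Compare $P$ with $V$ at $\emptyset$ and at $N$ teams drawn from $\mu$. Fall back on any disagreement.
3. **Tail check.** For each power of two $b$ with $1\le b\le3n^2$, repeat the following $N$ times. Draw $S_1,\dots,S_b\sim\mu$ and uniform signs $\omega_t,\omega'_t$, all independent. Form $y=\sum_t\omega_t\mathbf 1_{S_t}$ and $y'=\sum_t\omega'_t\mathbf 1_{S_t}$. Fall back if $|y^\top Ay'|>b\Lambda$.
4. **Variance check.** Run Algorithm 1 on $P$. With the same $Q$, evaluate $2000$ fresh independent pairs $(Z,Z')$. Fall back if any computed value of $|Z-Z'|$ exceeds $\epsilon\sqrt r/200$. Otherwise report the output of Algorithm 1.

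By Lemma 1, a trial in step 3 uses $O(\log^2(n/\epsilon))$ values of $P$, however large $b$ is. The total cost is therefore $\epsilon^{-1}\operatorname{polylog}(n/\epsilon)$ executions.

*Completeness.* Suppose $V$ is 2-additive, so that $P=V$. Apart from errors of the tester and corrector, steps 1 and 2 pass.

In step 3, Hoeffding's inequality gives $\|y\|_\infty\le\sqrt{b\Lambda}/2$ except with probability $2ne^{-\Lambda/8}$. The same holds for $y'$. When both bounds hold, Lemma 1 gives $|y^\top Ay'|\le b\Lambda$. For large $C_3$, all trials pass with probability at least $99/100$.

In step 4, Lemma 3 and Equation 10 give $\mathbb E(Z-Z')^2\le C/r$. By Markov's inequality, the check fails with probability at most $C/(\epsilon r)^2$. This is below $1/100$ when $r$ is a sufficiently large multiple of $1/\epsilon$. The total fallback probability is at most $4/100$.

*Soundness.* If $V$ is close to no 2-additive function, step 1 falls back with probability at least $99/100$. Suppose then that $V$ is close to $P$. At a cost of $1/100$ in probability, we may analyze the procedure with exact access to $P$.

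The values of $P$ need not lie in $[0,1]$, but its coefficients are bounded. For $i\ne j$, the cube splits into four-point faces in the directions $i$ and $j$. Since $4/10<1$, some such face contains no disagreement between $P$ and $V$. The second difference on that face gives $|A_{ij}|\le1$. An edge in direction $i$ with no disagreement then gives $|A_{ii}|\le2n$. Hence $\sum_{i,j}|A_{ij}|\le3n^2$, and part 2 of Lemma 1 applies.

Write $U(S)=\mathbf 1_S^\top A\mathbf 1_S$, so that $|U|\le3n^2$. Consider the conditions

$$P(\emptyset)=V(\emptyset),\qquad \Pr_\mu[P\ne V]\le\eta,\qquad \Pr_\mu\big[|U|>b\Lambda\big]\le\eta/b\ \text{ for every }b\text{ in step 3}. \tag{16}$$

If one of the first two conditions fails, step 2 falls back with probability at least $99/100$.

Suppose the third condition fails for some $b$. A batch of size $b$ then contains a team $S_t$ with $|U(S_t)|>b\Lambda$ with probability at least $1-e^{-\eta}\ge\eta/2$. Fix such a batch. Flipping $\omega'_t$ shows that $|\mathbf 1_{S_t}^\top Ay'|\ge|U(S_t)|$ with probability at least $1/2$. Given $y'$, flipping $\omega_t$ shows that $|y^\top Ay'|\ge|\mathbf 1_{S_t}^\top Ay'|$ with probability at least $1/2$. Each trial therefore falls back with probability at least $\eta/8$. All $N$ trials pass with probability at most $e^{-5}<1/100$.

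We may thus assume Equation 16. Then $|P-V|\le1+|U|$. Splitting the values of $|U|$ above $\Lambda$ into dyadic ranges gives

$$\mathbb E_\mu|P-V|\le(1+\Lambda)\eta+\sum_b2b\Lambda\cdot\frac\eta b\le C\Lambda\eta\log n\le\frac\epsilon4$$

for large $C_4$.

It remains to control the estimate of $\mathbb E_\mu P$. Equation 10 holds for every symmetric $A$ and every choice of pivots. Condition on the pivots, and consider two cases.

- Suppose $\operatorname{Var}Z\le\epsilon^2r/10^4$. By Chebyshev's inequality, $|\bar Z-\mathbb EZ|\le\epsilon/8$ with probability at least $99/100$. The total error, including rounding, is then below $\epsilon/2$.
- Suppose $\operatorname{Var}Z>\epsilon^2r/10^4$. The difference $Y=Z-Z'$ is a polynomial of degree at most two in independent signs. Bonami's lemma gives $\mathbb EY^4\le81(\mathbb EY^2)^2$ (O'Donnell, 2014). By the Paley–Zygmund inequality, $Y^2\ge\operatorname{Var}Z$ with probability at least $1/324$. In that event $|Y|>\epsilon\sqrt r/100$, which exceeds the threshold even after rounding. One of the $2000$ pairs therefore triggers a fallback with probability at least $99/100$.

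In every case, the probability of reporting a wrong number is at most $1/20$. □

**Proof of Theorem 4, part 2.** Let $\pi$ be uniform on all teams, and let $\rho$ select $\emptyset$. On the zero table, a sound and complete evaluator reports a number in $[-\epsilon,\epsilon]$ with probability at least $0.8$.

Now let $V$ be the indicator of a uniformly random family of $\lceil3\epsilon2^n\rceil$ nonempty teams. Its contrast is at least $3\epsilon$, and each fixed team belongs to the family with probability at most $8\epsilon$.

Run the evaluator on both tables with the same private randomness. If it makes at most $m$ executions, the two runs coincide except with probability $8\epsilon m$. It therefore reports a wrong number on $V$ with probability at least $0.8-8\epsilon m$. Soundness forces $m\ge0.7/(8\epsilon)\ge1/(12\epsilon)$. □
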